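# Stable failure of a primal-dual interior point trust region method and a sharp condition on its dual step size

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines the trust region iteration of Yamashita, Yabe and Tanabe, with exact second derivatives and fixed barrier and penalty parameters. Its global convergence theorem assumes that the Hessians of the Lagrangian are bounded along the iterates. We show that this assumption cannot be removed, even for generic data. For an open set of problems with one equality constraint, and an open set of initial points with a large multiplier, all the other assumptions hold but the multipliers diverge. The primal iterates then converge to an infeasible point at which no bound is active and the constraint gradient does not vanish. With unit steps in the multiplier, the same happens on a water-filling problem started from a zero multiplier, and on all small perturbations of that instance.

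We then use the step size $\varphi(\theta)$ for the multipliers, where $\theta$ measures the primal progress, $\varphi$ is nondecreasing, $\varphi(t)/t$ is nonincreasing and $\varphi(1)=1$. With a sufficient decrease test, and Hessian modifications at most linear in the multipliers, the method is globally convergent under the remaining assumptions if and only if $\int_0^1dt/\varphi(t)=\infty$.

## 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)=0,\ x\ge0, \tag{1.1}$$

with $n$ variables and $m$ equality constraints. Let $w=(x,y,z)$ and $L(w)=f(x)-y^tg(x)-z^tx$. For $\mu>0$, the barrier KKT conditions are

$$r(w,\mu)=\begin{pmatrix}\nabla f(x)-A(x)^ty-z\\ g(x)\\ XZe-\mu e\end{pmatrix}=0,\qquad x>0,\ z>0, \tag{1.2}$$

where $A$ is the Jacobian of $g$, $X=\mathrm{diag}(x)$, $Z=\mathrm{diag}(z)$ and $e=(1,\dots,1)^t$. Yamashita, Yabe and Tanabe [12] solve (1.2) by a trust region iteration, Algorithm TR, which reduces the barrier-penalty function of [11],

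$$F(x)=f(x)-\mu\sum_{i=1}^n\log x_i+\rho\|g(x)\|_1 .$$

The global convergence of their interior point method rests on that of Algorithm TR.

Their theorem assumes that a level set of $F$ is compact, that $A$ has full rank on it, and that $\rho$ dominates certain first order multiplier estimates. It also assumes that the matrices $\nabla_x^2L(w_k)$ are bounded. These matrices depend on the multipliers $y_k$, which the algorithm generates itself. Since the other assumptions exclude the familiar causes of large multipliers, one may hope that the last one is redundant, at least for generic problems.

We show that it is not. The trust region shortens the primal step, but it does not shorten the dual step. A large multiplier therefore gives a large Hessian, which produces both a short primal step and a still larger multiplier. For $m=1$, a unit dual step multiplies a large $y$ by approximately

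$$\kappa(x)=\frac{g(x)}{\nabla g(x)^t\nabla^2g(x)^{-1}\nabla g(x)} . \tag{1.3}$$

In one variable this is the derivative of the Newton map, also called the degree of logarithmic convexity [3].

Our results are as follows. In the first two, $m=1$, and both $\rho$ and the constant that limits the length of the Newton direction are sufficiently large.

- If $|\kappa|<1$ on the level set, the multipliers are bounded (Theorem 1). On the other hand, consider an interior point at which $\nabla g\neq0$ and $\nabla^2\log|g|$ is positive definite, so that $\kappa>1$. With unit dual steps, the algorithm stalls near this point from an open set of initial points, however the trust region steps are chosen (Theorem 2). The other dual step rule of [12] fails as well, if the point is far enough from the bounds.
- With unit dual steps and the practical step of [12], stalling can occur arbitrarily close to the feasible set (Theorem 3 and Corollary 1).
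- For any $m$, an integral condition of Osgood's type [6] characterizes the rules, within a class of damped dual steps combined with a sufficient decrease test, that restore global convergence (Theorem 4).
- A large initial multiplier is not necessary. We give a water-filling problem on which the algorithm fails from $x_0=z_0=e$, $y_0=0$ (Theorem 5 and Corollary 2).

The closest earlier counterexample is that of Wächter and Biegler [10], and Sporre and Forsgren [8] relate it to diverging multipliers. There the iterates are stopped by the bounds. Byrd, Marazzi and Nocedal [1] also study failures caused by a loss of rank, and Haeser, Hinder and Ye [4] study divergence when the set of optimal multipliers is unbounded. None of these features is needed here. It is known from Powell [7] and Toint [9] that the convergence of trust region methods depends on how fast the model Hessians grow, and Leconte and Orban [5] give sharp complexity bounds. The examples in that line of work prescribe the matrices. Ours are exact Hessians, and their growth is produced by the algorithm.

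Our examples do not contradict the theorems of [12]. They concern the algorithm as stated there, and not variants that truncate $y_k$ or raise $\rho$ above $\|y_k\|_\infty$.

Section 2 recalls the algorithm and derives the behavior of large multipliers. Section 3 proves the failure results, Section 4 treats damped dual steps, and Section 5 analyzes the water-filling problem. Throughout, $\|\cdot\|$ is the $l_2$ norm. The letters $c$ and $C$ denote positive constants which may change from line to line and which do not depend on $k$, $y$ or the trust region radius.

## 2 Trust region method and its multipliers

### 2.1 Algorithm

Put $p(x)=\nabla f(x)-\mu X^{-1}e$ and $\tilde y=y+\Delta y$. The Newton equations for (1.2) can be written as

$$(G+X^{-1}Z)\Delta x-A^t\tilde y=-p,\qquad A\Delta x=-g, \tag{2.1}$$

$$z+\Delta z=\mu X^{-1}e-X^{-1}Z\Delta x, \tag{2.2}$$

with $G=\nabla_x^2L(w)$. Replacing $G$ in (2.1) by a matrix $D$ defines $\Delta x_{SD}$ and $\tilde y_{SD}$, which do not depend on $y$. The matrices $D$ are taken from a fixed compact set $\mathcal D$ of symmetric positive definite matrices. With $Q=\nabla_x^2L(w)+X^{-1}Z$, define

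$$\begin{aligned}
\Delta F_l(s)&=p^ts+\rho(\|g+As\|_1-\|g\|_1),\\
\Delta F_q(s)&=\Delta F_l(s)+\tfrac12s^tQs,\\
\Delta F(s)&=F(x+s)-F(x).
\end{aligned}$$

For a direction $v$, let $\bar\alpha(v)=\sup\{\alpha\mid x+\alpha v\ge0\}$. Let $\alpha^*(v)$ minimize $\Delta F_q(\alpha v)$ over $0\le\alpha\le\min\{1,\delta/\|v\|,\gamma\bar\alpha(v)\}$. We call a step $s$ *admissible* if

$$\|s\|\le\min\{\delta,M\|\Delta x_{SD}\|\},\qquad x+s\ge(1-\gamma)x,\qquad \Delta F_q(s)\le\tfrac12\Delta F_q\big(\alpha^*(\Delta x_{SD})\Delta x_{SD}\big).$$

The *actual step* of [12, Section 5] is $s=\alpha^*(\bar s)\bar s$, where $\bar s=\nu\Delta x_{SD}+(1-\nu)\Delta x$ and $\nu$ is the first of $0,0.1,\dots,1$ that makes $s$ admissible.

**Algorithm TR**

**Step 0.** Choose $w_0$ with $x_0,z_0>0$, and constants $\mu,\rho,\delta_0>0$, $\gamma\in(0,1)$, $M\ge1$ and $M_L,M_U>1$. Repeat the following for $k=0,1,\dots$.

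**Step 1.** Compute both directions. If (2.1) is singular or $\|\Delta x_k\|>M\|\Delta x_{SDk}\|$, modify $G_k$ so that neither occurs.

**Step 2.** Choose an admissible step $s_k$.

**Step 3.** Halve the radius if $\Delta F(s_k)>\frac14\Delta F_q(s_k)$, double it if $\Delta F(s_k)\le\frac34\Delta F_q(s_k)$, and keep it otherwise.

**Step 4.** If $\Delta F(s_k)\le0$, accept the step and put $w_{k+1}=(x_k+s_k,\ y_k+\alpha_{yk}\Delta y_k,\ z_k+\alpha_{zk}\Delta z_k)$. Otherwise put $w_{k+1}=w_k$. □

We have omitted the stopping test on $\|r(w_k,\mu)\|$. In our counterexamples this residual is bounded away from zero.

With $x^+=x+s$, the step size $\alpha_z$ is the largest $\alpha\in[0,1]$ such that

$$\min\{\mu/M_L,\,x_i^+z_i\}\le x_i^+(z_i+\alpha\Delta z_i)\le\max\{M_U\mu,\,x_i^+z_i\},\qquad i=1,\dots,n. \tag{2.3}$$

Hence a box $[z_-,z_+]^n$ that contains $z_0$ contains every $z_k$, as long as $z_-\le\mu/(M_L(x_k)_i)$ and $z_+\ge M_U\mu/(x_k)_i$ for all $i$. For $y$, two rules are allowed in [12]:

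$$\text{(Y1)}\quad\alpha_y=1,\qquad\qquad\text{(Y2)}\quad\alpha_y=\alpha_z .$$

Theorem 1 of [12] gives an accumulation point that satisfies (1.2) under the following conditions.

**Assumption G**

(G1) $f$ and $g$ are $C^2$ on a neighborhood of the nonnegative orthant.

(G2) The level set $\Omega=\{x>0\mid F(x)\le F(x_0)\}$ is compact.

(G3) $A$ has full row rank on $\Omega$.

(G4) $D_k\in\mathcal D$, and the sequences $\{G_k\}$ and $\{Q_k\}$ are bounded.

(G5) $\|\Delta x_k\|$ and $\|s_k\|$ are at most $M\|\Delta x_{SDk}\|$.

(G6) $\rho\ge\|\tilde y_{SDk}\|_\infty$ for all $k$. □

By **Assumption G′** we mean the same list with (G4) replaced by the conditions $D_k\in\mathcal D$ and $\|G_k\|\le C(1+\|y_k\|)$. The exact Hessian satisfies this inequality on $\Omega$, so it restricts only the modification in Step 1.

We also study damped dual steps. Let $\Phi$ be the set of nondecreasing functions $\varphi:(0,1]\to(0,1]$ for which $\varphi(t)/t$ is nonincreasing. Such functions satisfy

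$$\min\{1,t/t'\}\le\varphi(t)/\varphi(t')\le\max\{1,t/t'\}. \tag{2.4}$$

**Algorithm TR($\varphi$)** differs from Algorithm TR in Step 4 only. It accepts the step when $\Delta F(s_k)\le\frac14\Delta F_q(s_k)$, and it uses

$$\alpha_{yk}=\varphi(\theta_k),\qquad\theta_k=\min\left\{1,\frac{|\Delta F(s_k)|}{\|\Delta x_k\|^3}\right\},$$

with $\theta_k=1$ if $\Delta x_k=0$. The exponent 3 serves to switch off the damping near a solution.

### 2.2 Basic estimates

The first lemma collects Lemmas 1, 4 and 5 of [12].

**Lemma 1** *(1) If $\rho\ge\|\tilde y_{SD}\|_\infty$, then $\Delta F_l(\Delta x_{SD})\le-\Delta x_{SD}^t(D+X^{-1}Z)\Delta x_{SD}$.*

*(2) If $Av=-g$ and $\Delta F_l(v)<0$, then $\Delta F_l(\alpha v)=\alpha\Delta F_l(v)$ for $\alpha\in[0,1]$, and*

$$\alpha^*(v)=\min\left\{1,\frac{\delta}{\|v\|},\gamma\bar\alpha(v),\frac{-\Delta F_l(v)}{\max\{v^tQv,0\}}\right\},\qquad\Delta F_q(\alpha^*(v)v)\le\tfrac12\alpha^*(v)\Delta F_l(v). \tag{2.5}$$

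Define the least squares multiplier and a stationarity measure by

$$y_{LS}=(AA^t)^{-1}Ap,\qquad\chi(x)=\|g\|+\|p-A^ty_{LS}\|.$$

**Lemma 2** *Let $x$ and $z$ range over compact subsets of the positive orthant, with $A(x)$ of full row rank. Let $U\ge1+\|y\|$. Then $\chi$ is Lipschitz continuous, and the following hold with constants independent of $U$.*

*(1) $c\chi\le\|\Delta x_{SD}\|\le C\chi$ and $\|\tilde y_{SD}\|\le C$.*

*(2) If $\rho\ge\|\tilde y_{SD}\|_\infty$ and $s$ is admissible, then $-\Delta F_q(s)\ge c\chi\min\{\delta,\chi/U\}$.*

*(3) If $\|s\|\le c$, then $|\Delta F_l(s)|\le C\|s\|$, $|\Delta F(s)-\Delta F_l(s)|\le C\|s\|^2$ and $|\Delta F(s)-\Delta F_q(s)|\le CU\|s\|^2$.*

*(4) If $\|G\|\le CU$, then $\|\tilde y-y_{LS}\|\le CU\|\Delta x\|$.*

*Proof.* The two vectors in the definition of $\chi$ are $C^1$ functions of $x$, which gives the Lipschitz property.

(1) The pair $(\Delta x_{SD},\tilde y_{SD}-y_{LS})$ solves a linear system with right hand side $-(p-A^ty_{LS},g)$. The inverse of its matrix is bounded by compactness, and the upper bounds follow. Conversely, $g=-A\Delta x_{SD}$, and $p-A^ty_{LS}$ is the projection of $-(D+X^{-1}Z)\Delta x_{SD}$ onto the null space of $A$. This gives the lower bound.

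(2) We may assume $\chi>0$. By (1) and Lemma 1, $-\Delta F_l(\Delta x_{SD})\ge c\chi^2$. We also have $\|Q\|\le CU$ and $\bar\alpha(\Delta x_{SD})\ge c$. Thus $\alpha^*(\Delta x_{SD})\ge c\min\{\delta/\chi,1/U\}$, and the claim follows from (2.5).

(3) This follows from Taylor's theorem and $\|Q\|\le CU$.

(4) By (2.1), $\tilde y-y_{LS}=(AA^t)^{-1}A(G+X^{-1}Z)\Delta x$. □

### 2.3 Large multipliers

Let $m=1$ and $H=\nabla^2g$. We say that $\kappa$ is defined at $x$ if $H$ is nonsingular and $a=\nabla g^tH^{-1}\nabla g$ is not zero. In that case we put

$$\kappa=g/a,\qquad d=-\kappa H^{-1}\nabla g .$$

Note that $\nabla g^td=-g$ and $d^tHd=\kappa g$.

**Lemma 3** *In the setting of Lemma 2, let $m=1$ and let $\kappa$ be defined at every $x$ considered. If $|y|$ is sufficiently large, then (2.1) with $G=\nabla_x^2L(w)$ is nonsingular, and*

$$\|\Delta x-d\|\le C\chi/|y|,\qquad|\tilde y-\kappa y|\le C. \tag{2.6}$$

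*Proof.* Put $E=\nabla^2f+X^{-1}Z$ and $\lambda=(\tilde y-y_{LS})/y$. Dividing the first equation of (2.1) by $-y$, we obtain

$$\begin{pmatrix}H-E/y&\nabla g\\ \nabla g^t&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \lambda\end{pmatrix}=\begin{pmatrix}(p-y_{LS}\nabla g)/y\\-g\end{pmatrix}.$$

Without the terms in $1/y$, the matrix has a bounded inverse and the solution is $(d,\kappa)$, whose norm is at most $C|g|$. Hence $\|(\Delta x,\lambda)-(d,\kappa)\|\le C\chi/|y|$ for large $|y|$, which gives (2.6). □

**Theorem 1** *Let $m=1$, let Assumption G′ hold, and suppose that $\kappa$ is defined and $|\kappa|<1$ on $\Omega$. If $M$ is sufficiently large, then $\{y_k\}$ is bounded for any step sizes $\alpha_{yk}\in[0,1]$, and so (G4) holds.*

*Proof.* If $|y_k|$ exceeds a fixed bound, (2.6) gives $\|\Delta x_k\|\le C\chi(x_k)\le M\|\Delta x_{SDk}\|$. Then $G_k$ is not modified, and $|\tilde y_k|\le|y_k|$. If $|y_k|$ is below that bound, $\tilde y_k$ is bounded by (G5) and Lemma 2(4). Since $y_{k+1}$ lies between $y_k$ and $\tilde y_k$, the result follows. □

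## 3 Failure of global convergence

In this section $m=1$. We fix a point $\hat x$ and a box $\mathcal Z=[z_-,z_+]^n$ as follows.

**Assumption T**

(T1) $\hat x>0$, $g(\hat x)\ne0$, and $\kappa$ is defined at $\hat x$.

(T2) $0<z_-<\mu/(M_L\hat x_i)$ and $z_+>M_U\mu/\hat x_i$ for all $i$.

(T3) At $x=\hat x$ we have $|\tilde y_{SD}|<\rho$ and $\|d\|<M\|\Delta x_{SD}\|$ for all $z\in\mathcal Z$ and $D\in\mathcal D$. □

Condition (T3) holds for all sufficiently large $\rho$ and $M$, because $\tilde y_{SD}$ and $\Delta x_{SD}\neq0$ do not depend on these parameters.

By continuity and Lemma 3, there is a closed ball $B$ about $\hat x$, on which (T1) holds, with the following property. If $z_0\in\mathcal Z$, then as long as $x_k\in B$ and $|y_k|$ is sufficiently large,

$$z_k\in\mathcal Z,\qquad G_k\text{ is not modified},\qquad\text{(G5) and (G6) hold}. \tag{3.1}$$

In particular, a rule that raises $\rho$ only when (G6) is violated would never act in the runs below.

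### 3.1 Points of logarithmic convexity

If $g>0$ and $\nabla g\neq0$, the matrix $\nabla^2\log g=H/g-\nabla g\nabla g^t/g^2$ is positive definite if and only if $H$ is positive definite and $\kappa>1$. The next theorem therefore shows that the constant 1 in Theorem 1 cannot be increased.

**Theorem 2** *Let Assumption T hold, and let $\nabla^2\log|g|(\hat x)$ be positive definite. Consider one of the following methods:*

*(a) Algorithm TR with (Y1);*

*(b) Algorithm TR with (Y2), provided that $\hat x_i/M_U<\hat x_i+d_i(\hat x)<M_L\hat x_i$ for all $i$;*

*(c) Algorithm TR($\varphi$), where $\varphi\in\Phi$ and $\int_0^1dt/\varphi(t)<\infty$.*

*For every sufficiently small $R>0$ there is a number $Y$ with the following property. Let*

$$\|x_0-\hat x\|<R,\qquad z_0\in\mathcal Z,\qquad-y_0\,\mathrm{sign}\,g(\hat x)>Y. \tag{3.2}$$

*Then, for every $\delta_0>0$ and every choice of admissible steps, each iteration satisfies (3.1), accepts its step and doubles the radius. Moreover $|y_k|\to\infty$, and $x_k$ converges to a positive point within distance $2R$ of $\hat x$ at which $g\ne0$ and $\nabla g\ne0$.*

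*The same $R$ and $Y$ serve for all problems sufficiently close to the given one in the $C^2$ norm on $B$.*

*Proof.* Changing the signs of $g$ and $y$ if necessary, we assume $g(\hat x)>0$ and write $u=-y$. We shrink $B$ so that, on $B$, $g\ge c$, $H$ is positive definite and $\kappa\ge1+2\eta$ for some $\eta>0$. Let $3R$ be less than the radius of $B$. We first examine one iteration with $\|x-\hat x\|\le2R$, $z\in\mathcal Z$ and $u$ large.

(i) *The primal step.* We have $Q=uH+\nabla^2f+X^{-1}Z$, and so $s^tQs\ge cu\|s\|^2$. Since $\Delta F_q(s)<0$ and $\Delta F_l$ is Lipschitz continuous in $s$, it follows that

$$0<\|s\|\le C/u. \tag{3.3}$$

For large $u$ this gives $x+s\in B$, and Lemma 2(3) yields

$$\Delta F(s)\le\Delta F_l(s)+C\|s\|^2\le\Delta F_q(s).$$

Thus the step is accepted and the radius is doubled. Since $\chi\ge g\ge c$, Lemma 2(2) and (3.3) give

$$|\Delta F(s)|\ge c\min\{\delta,1/u\}\ge c\|s\|. \tag{3.4}$$

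(ii) *The dual step size.* We claim that

$$\alpha_y\ge\varphi(c\|s\|) \tag{3.5}$$

for a function $\varphi\in\Phi$ with $\int_0^1dt/\varphi(t)<\infty$. In case (a) we take $\varphi\equiv1$. In case (c), $\Delta x$ is bounded by (2.6), so (3.4) gives $\theta\ge c\|s\|$.

In case (b) we take $\varphi\equiv1/M_L$. If $B$ is small and $u$ is large, the hypothesis and (2.6) give $x_i^+/M_U<x_i+\Delta x_i<M_L\min\{x_i,x_i^+\}$. Put $\alpha_i=x_i/(x_i+\Delta x_i)>1/M_L$. By (2.2),

$$x_i^+(z_i+\alpha_i\Delta z_i)=\frac{\mu x_i^+}{x_i+\Delta x_i}\in[\mu/M_L,\,M_U\mu].$$

The $i$-th condition of (2.3) holds at $0$ and at $\alpha_i$, and hence between them. Therefore $\alpha_z\ge1/M_L$, and (3.5) is proved.

(iii) *The length of the path.* By (2.6), $(1+\eta)u\le-\tilde y\le Cu$. The next multiplier $u^+$ thus satisfies $(1+\eta\alpha_y)u\le u^+\le Cu$, which implies $1/u-1/u^+\ge c\alpha_y/u$. Define

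$$\Psi(u)=\int_0^{1/u}\frac{dt}{\varphi(t)}.$$

From (3.5), (2.4) and (3.3) we obtain

$$\Psi(u)-\Psi(u^+)\ge\frac cu\,\frac{\varphi(c\|s\|)}{\varphi(1/u)}\ge\frac cu\min\{1,cu\|s\|\}\ge c\|s\|.$$

As long as the iterates stay in the region considered, $u_k$ increases and $\sum_k\|s_k\|\le C\Psi(u_0)$. We choose $Y$ so large that $C\Psi(Y)<R$. By induction the iterates never leave the region, and $\{x_k\}$ converges. Since $\delta_k\ge\delta_0$ and $\Delta F(s_k)\to0$, (3.4) shows that $u_k\to\infty$.

Finally, the constants above depend on $f$ and $g$ only through their $C^2$ norms on $B$ and the margins in the strict inequalities assumed. They can therefore be chosen uniformly for all nearby problems. □

The condition in (b) can be met for any $M_L,M_U>1$. For instance, let $n=1$, $f(x)=x$ and $g(x)=(x-b)^3+(x-b)+4$ with $b$ large. This problem is feasible and satisfies (G1)–(G3). At $\hat x=b+1$ we have $\kappa=9/4$ and $d=-3/2$.

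### 3.2 Failure near the feasible set

When $H$ is definite at a regular feasible point, $\kappa$ is small near that point. This need not be so when $H$ is indefinite. The next theorem allows indefinite $H$, and here the radius tends to zero. Put $\omega=\min\{1-1/M_L,\,M_U-1\}$.

**Theorem 3** *Let Assumption T hold, and suppose that $\kappa>2$ and $p^td<\rho|g|$ at $\hat x$. Consider Algorithm TR with the actual step and (Y1). For every sufficiently small $R>0$ there is a number $K$ with the following property. If*

$$\|x_0-\hat x\|<R,\qquad z_0\in\mathcal Z,\qquad\delta_0<R,\qquad\delta_0y_0\,\mathrm{sign}\,g(\hat x)>K,$$

*then each iteration satisfies (3.1), accepts its step and halves the radius. Moreover $|y_k|\ge2^k|y_0|$, and $x_k$ converges to an infeasible point within distance $3R$ of $\hat x$.*

*The same holds with (Y2) if $|d_i(\hat x)|<\omega\hat x_i/2$ and $(x_0)_i(z_0)_i<2\mu$ for all $i$.*

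*Proof.* We may assume $g>0$, and we shrink $B$ so that the strict inequalities at $\hat x$ hold on $B$. Consider an iteration with $\|x-\hat x\|\le3R$, $\delta<R$ and $\delta y>K$, where $R$ is small and $K$ is large.

By (2.6), $\Delta F_l(\Delta x)=p^t\Delta x-\rho g\le-c$. By Lemmas 1 and 2, $\Delta F_l(\Delta x_{SD})\le-c$. The function $\Delta F_l$ is affine on the segment between these bounded directions. So every candidate $s=\alpha\bar s$ satisfies $\Delta F(s)\le-c\alpha+C\alpha\delta\le0$, and the step is accepted.

Next, (2.6) gives $\Delta x^tQ\Delta x\le-y\kappa g+C\le-cy$. By (2.5), the candidate for $\nu=0$ has length $\delta$, and its model value is at most $-cy\delta^2$. If this candidate is not admissible, then every admissible step has a still smaller model value. In either case

$$\Delta F_q(s)\le-cK\delta,\qquad|\Delta F(s)|\le C\delta .$$

For large $K$ the radius is therefore halved. Since $y^+\ge\kappa y-C\ge2y$, the product $\delta y$ does not decrease. The total length of the steps is at most $2\delta_0<2R$, and induction completes the proof for (Y1).

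For (Y2), equation (2.2) gives

$$\frac{x_i^+(z_i+\Delta z_i)}{\mu}=\left(1+\frac{s_i}{x_i}\right)\left(1-\frac{x_iz_i}{\mu}\,\frac{\Delta x_i}{x_i}\right).$$

If $x_iz_i<2\mu$, $R$ is small and $K$ is large, this number lies in $(1-\omega,1+\omega)$. Hence $\alpha_z=1$ and $x_i^+z_i^+<2\mu$, so (Y2) coincides with (Y1) throughout the run. □

On the surface $g=0$, the product $a\det H$ is a nonvanishing multiple of the Gauss–Kronecker curvature. The following corollary thus applies at inflection points of the feasible set.

**Corollary 1** *Let $\bar x>0$ be feasible, with $H(\bar x)$ nonsingular and $p^tH^{-1}\nabla g>0$ at $\bar x$. Suppose that $a$ takes both signs on the feasible set in every neighborhood of $\bar x$. Fix sufficiently large $\rho$ and $M$. Then every neighborhood of $\bar x$ contains a point $\hat x$ to which Theorem 3 with (Y1) applies.*

*Proof.* Since $\nabla g(\bar x)\ne0$, the point $\bar x$ has arbitrarily small open neighborhoods whose intersection with $\{g>0\}$ is connected. In such a neighborhood, take two feasible points at which $a$ has opposite signs, and move them slightly into $\{g>0\}$. The function $g-3a$ has opposite signs at the resulting points. Hence the neighborhood contains a point $\hat x$ with $g(\hat x)>0$ and $\kappa(\hat x)=3$.

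As $\hat x\to\bar x$, the vector $d(\hat x)$ tends to $\bar d=-3H^{-1}\nabla g(\bar x)$. At $\bar x$ we have $p^t\bar d<0$ and $\nabla g^t\bar d=-3a=0$, and so $\chi(\bar x)>0$. Choose $\mathcal Z$ to satisfy (T2) at $\bar x$. By Lemma 2(1), the inequalities of (T3) hold at $\bar x$, with $\bar d$ in place of $d$, when $\rho$ and $M$ are large. All the required inequalities then hold at $\hat x$ by continuity. □

An example is $f=x_1+x_2$ and $g=x_2(1+x_1^2)-1$, with $\mu<0.4$ and $\bar x=(1/\sqrt3,\,3/4)$. Here $\nabla g$ never vanishes, $\det H=-4x_1^2$ and $a\det H=2x_2(1+x_1^2)(1-3x_1^2)$. At $\bar x$ we have $p^tH^{-1}\nabla g=2/\sqrt3-3/4-\mu>0$.

## 4 Dual step sizes and global convergence

We now return to general $m$, and show that the integral condition in Theorem 2(c) is exact.

**Theorem 4** *Let $\varphi\in\Phi$ and $\varphi(1)=1$.*

*(1) Suppose that $\int_0^1dt/\varphi(t)=\infty$. Then every run of Algorithm TR($\varphi$) that satisfies Assumption G′ is bounded, and $r(w_k,\mu)\to0$. Furthermore, $\alpha_{yk}=\alpha_{zk}=1$ at all accepted iterations with $k$ sufficiently large.*

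*(2) Suppose that the integral is finite. Then there is a feasible problem on which, for all sufficiently large $\rho$ and $M$, every run from some nonempty open set of initial points satisfies Assumption G′ and has $x_k$ converging to an infeasible point.*

*Proof.* For (2), apply Theorem 2(c) to problem (5.1) below, with $\beta=2$ and $\hat x=e$.

We prove (1). The points $x_k$ lie in $\Omega$, and by (2.3) the points $z_k$ lie in a compact positive box. Thus Lemma 2 applies. Write $\chi_k=\chi(x_k)$. By Lemma 2(4), there are constants $C_0$ and $C_1$ such that

$$1+\|\tilde y_k\|\le C_0+C_1U\|\Delta x_k\|\qquad\text{whenever }U\ge1+\|y_k\|. \tag{4.1}$$

Put $U_k=\max\{2C_0,\,1+\|y_0\|,\dots,1+\|y_k\|\}$.

(i) We first show that

$$\delta_k\ge c_2\chi_k/U_k \tag{4.2}$$

for a constant $c_2>0$. A bound of this type, for bounded Hessians, is used in [2]. By Lemma 2(2) and (3), there is $c_1>0$ such that the radius is doubled whenever $\delta_k\le c_1\chi_k/U_k$. We may assume $c_1\ell\le1$, where $\ell$ is a Lipschitz constant of $\chi$ on $\Omega$. Choose $c_2\le c_1/4$ so that (4.2) holds for $k=0$.

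If $\delta_k\le c_1\chi_k/U_k$, then $\chi_{k+1}\le\chi_k+\ell\delta_k\le2\chi_k$ and $\delta_{k+1}=2\delta_k$, so (4.2) is inherited. Otherwise

$$\chi_{k+1}\le(U_k/c_1+\ell)\delta_k\le4U_{k+1}\delta_{k+1}/c_1,$$

and (4.2) again holds for $k+1$. From (4.2) and Lemma 2(2), every accepted iteration satisfies

$$F(x_k)-F(x_{k+1})\ge c\chi_k^2/U_k. \tag{4.3}$$

(ii) Next we show that $\{U_k\}$ is bounded. Suppose that $U_{k+1}>U_k$. Then the step is accepted and $1+\|\tilde y_k\|>U_k$. By (4.1), $\|\Delta x_k\|>1/(2C_1)$, and hence $\chi_k\ge c$ by (G5). Therefore (4.3) and the definition of $\theta_k$ give

$$\max\{1/U_k,\theta_k\}\le C\big(F(x_k)-F(x_{k+1})\big).$$

The directions $\Delta x_k$ are bounded by (G5), so (4.1) also gives $U_{k+1}-U_k\le C\varphi(\theta_k)U_k$. Using (2.4), we obtain

$$\int_{1/U_{k+1}}^{1/U_k}\frac{dt}{\varphi(t)}\le\frac{C\varphi(\theta_k)}{U_{k+1}\,\varphi(1/U_{k+1})}\le C\max\{1/U_{k+1},\theta_k\}\le C\big(F(x_k)-F(x_{k+1})\big).$$

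The inequality between the two ends is trivial when $U_{k+1}=U_k$. Summation yields

$$\int_{1/U_k}^{1/U_0}\frac{dt}{\varphi(t)}\le C\Big(F(x_0)-\min_\Omega F\Big)\qquad\text{for all }k.$$

Since the integral diverges at $0$, the sequence $\{U_k\}$ is bounded.

(iii) If $\chi_k=0$, then $s_k=0$ and the step is accepted. If $\chi_k>0$, then (4.2) allows only finitely many consecutive rejections. Hence infinitely many steps are accepted, and we let $k$ run through them.

By (4.3), $\chi_k\to0$, and so $\Delta x_k\to0$ and $s_k\to0$. By (4.3) and (G5), $|\Delta F(s_k)|\ge c\|\Delta x_k\|^2$, which gives $\theta_k=1$ for large $k$. By (2.2), $(x_{k+1})_i(z_k+\Delta z_k)_i\to\mu$, which gives $\alpha_{zk}=1$ for large $k$. For these $k$,

$$\nabla f(x_k)-A(x_k)^ty_{k+1}-z_{k+1}=-G_k\Delta x_k\to0 .$$

Together with $s_k\to0$ and $g(x_k)\to0$, this proves $r(w_{k+1},\mu)\to0$. Rejected iterations leave $w_k$ unchanged, so the proof is complete. □

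For example, the rules $\varphi(t)=t$ and $\varphi(t)=t(1+\log(1/t))$ give global convergence. The rules $\varphi(t)=t(1+\frac12\log(1/t))^2$ and $\varphi(t)=t^q$ with $0\le q<1$ do not.

## 5 A water-filling problem

The initial multipliers in Section 3 are large. In this section we show that the algorithm can create such multipliers by itself. Consider the minimization of the total power over $n$ identical channels with a prescribed mean rate $\beta>\log2$:

$$\text{minimize }\sum_{i=1}^nx_i\quad\text{subject to }g(x)=n\beta-\sum_{i=1}^n\log(1+x_i)=0,\ x\ge0. \tag{5.1}$$

By the inequality of arithmetic and geometric means, the unique solution is $x^*=(\exp\beta-1)e$. The matrix $H$ is positive definite, $\kappa=g/n$ and $d=\kappa(e+x)$.

Conditions (G1)–(G3) hold for every initial point. They survive perturbations of $f$ and $g$ with small $C^2$ norm on the orthant, because the perturbed level set lies in a fixed level set of $F$.

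### 5.1 Start from a zero multiplier

**Theorem 5** *Apply Algorithm TR to (5.1) with the actual step and*

$$\mu=1,\qquad D_k=I,\qquad x_0=z_0=e,\qquad y_0=0 .$$

*In (1) and (2), fix $\delta_0>0$ and $\rho\ge(2\beta+1)\exp(2\beta)$, and use either (Y1), or (Y2) with $M_L,M_U\ge2\beta+1$.*

*(1) If $\beta<1+\log2$, then $x_k\to x^*$ for every $n$.*

*(2) If $\beta>1+\log2$ and $\varepsilon>0$, then for all sufficiently large $n$ we have $\|x_k-e\|_\infty\le\varepsilon$ for all $k$, and $y_k\to-\infty$.*

*(3) Let $\beta=10$, $\rho=10^5$ and $\delta_0=1$, and use (Y1). Then for every $n$, $y_k\to-\infty$ and $x_k$ converges to a point whose components are less than $75$. The components of $x^*$ exceed $22025$.*

*In all three cases, $G_k$ is never modified, and (G5) and (G6) hold.*

*Proof.* We first show by induction that

$$x=te,\quad z=\zeta e,\quad y=-u,\qquad1\le t<\exp\beta-1,\quad0<\zeta\le1,\quad u\ge0. \tag{5.2}$$

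At such a point put $\xi=1+t$, so that $\kappa=\beta-\log\xi>0$ and $Q=(u/\xi^2+\zeta/t)I$. Solving (2.1), we find $\Delta x=\Delta x_{SD}=\kappa\xi e$ and

$$-\tilde y=\kappa u+\kappa\xi^2\zeta/t+\xi(1-1/t),\qquad0<-\tilde y_{SD}\le2\kappa\xi^2+\xi. \tag{5.3}$$

Thus $G$ is not modified, (G5) holds, and (G6) holds in cases (1) and (2).

In all cases $\rho\ge\exp\beta$, and so $-n\kappa\rho\le\Delta F_l(\Delta x)<0$. Also $\Delta x^tQ\Delta x\ge n\kappa^2u$. By (2.5), the actual step is $s=\sigma e$ with

$$0<\sigma\le\min\{\delta/\sqrt n,\ \kappa\xi,\ \rho\xi/u\}. \tag{5.4}$$

We have $\xi+\sigma\le\xi(1+\kappa)<\exp\beta$. In this range the derivative of $F(te)$ is $n(1-1/t-\rho/(1+t))<0$. Hence $F$ decreases strictly and the step is accepted. Finally, (2.2) gives $\zeta+\Delta\zeta=(1-\zeta\kappa\xi)/t<1$, and (2.3) keeps $\zeta$ positive. This proves (5.2). The sequence $\{t_k\}$ is increasing and bounded, and so it converges.

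(1) Here $\kappa_k\le\kappa_0<1$, so $\{u_k\}$ is bounded by (5.3). If the limit of $x_k$ were infeasible, Lemma 2(2) and (3) would bound first $\delta_k$, and then $|\Delta F_q(s_k)|$, away from zero. This contradicts $s_k\to0$.

(2) We claim that $\alpha_y=1$ in at least one of any two consecutive iterations. Only (Y2) needs a proof. Put $h=\kappa\xi/t\le2\beta$. Then

$$t^+(\zeta+\Delta\zeta)=(t^+/t)(1-ht\zeta),\qquad1<t^+/t\le1+h\le M_U, \tag{5.5}$$

so the upper bound in (2.3) never restricts the step. The inequality $t\zeta\ge1/M_L$ holds initially and is preserved by (2.3). Therefore $\alpha_z<1$ implies $t^+\zeta^+=1/M_L$. At the next iteration the product in (5.5) is at least $1-2\beta/M_L\ge1/M_L$, and so $\alpha_z=1$. This proves the claim.

At $k=0$ we have $\Delta\zeta=-2\kappa_0$, so $\alpha=1/(2\beta+1)$ satisfies (2.3) under (Y2). Thus, under either rule, (5.3) gives $u_1\ge u_*=4\kappa_0/(2\beta+1)$.

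Choose $\bar\xi\in(2,2+\varepsilon]$ with $\bar\kappa=\beta-\log\bar\xi>1$. As long as $\xi_0,\dots,\xi_{j-1}\le\bar\xi$, the claim and (5.3) give

$$u_j\ge l_j=u_*\bar\kappa^{\lfloor(j-1)/2\rfloor}.$$

The numbers $l_j$ do not depend on $n$. Choose $J\geq1$ with $\rho\sum_{j\ge J}1/l_j\le\frac12\log(\bar\xi/2)$, and then take $n$ so large that $2+2^J\delta_0/\sqrt n\le\sqrt{2\bar\xi}$. Since $\delta_k\le2^k\delta_0$, (5.4) gives $\xi_k\le\sqrt{2\bar\xi}\le\bar\xi$ for $k\le J$. For $k>J$, induction and (5.4) give

$$\xi_k\le\xi_J\prod_{j=J}^{k-1}(1+\rho/l_j)\le\bar\xi .$$

This proves (2).

(3) By (5.4), $\xi_k\le2^k+1$. Hence $\kappa_0,\dots,\kappa_4$ are at least $9.3,\ 8.9,\ 8.3,\ 7.8,\ 7.1$ respectively. Since $u_1=4\kappa_0$ and $u_{k+1}\ge\kappa_ku_k$, we have

$$u_5\ge37\cdot8.9\cdot8.3\cdot7.8\cdot7.1>1.5\rho,\qquad\xi_5\le33 .$$

While $\xi_k\le76$ we have $\kappa_k>5$. By induction, for all $k\ge5$,

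$$u_k\ge1.5\rho\cdot5^{k-5},\qquad\xi_k\le33\exp\Big(\tfrac23\sum_{j\ge0}5^{-j}\Big)=33\exp(5/6)<76 .$$

The function $\kappa\xi^2$ is increasing on $2\le\xi\le76$ and is less than $33000$ there. By (5.3), $|\tilde y_{SDk}|<66076<\rho$, so (G6) holds. □

The undamped primal recursion $\xi^+=\xi(1+\kappa)$ increases to $\exp\beta$ for every $\beta>\log 2$. In this example the Newton direction always points at the solution, and the failure comes from the step lengths alone.

### 5.2 Stability under perturbation

Finally we show that the failure does not depend on the symmetry of the example.

**Corollary 2** *In Theorem 5(3), let $M>1$ and $M_U\le10$. For each $n$ there is $\varepsilon>0$ with the following property. If $f$ and $g$ are changed by functions of $C^2$ norm at most $\varepsilon$, and $w_0$ is changed by at most $\varepsilon$, then $|y_k|\to\infty$ and $x_k$ converges to an infeasible point. In these runs $G_k$ is never modified, and (G5) and (G6) hold.*

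*Proof.* Suppose that there is a sequence of counterexamples with $\varepsilon\to0$. By induction on $k$ and a diagonal argument, we may assume that their $k$-th iterates, radii and step sizes $\alpha_z$ converge for every $k$. Indeed, suppose that the limit of the $k$-th iterates satisfies (5.2). Both directions then tend to $\kappa\xi e$, so eventually $G_k$ is not modified, because $M>1$. By (2.5) the steps tend to the unperturbed step. They are eventually accepted, because the unperturbed decrease is strict. Condition (2.3) passes to the limit, and so the next limit again satisfies (5.2).

The limit sequence satisfies (5.2)–(5.4) and $\delta_k\le2^k$, which is all that the proof of Theorem 5(3) uses. Hence, along it, (G6) holds strictly, $u_k\to\infty$ and $x_k\to\hat x=te$ with $1\le t<75$.

We check Assumption T at $\hat x$, with $\mathcal D=\{I\}$ and $\mathcal Z=[1/(100M_L),\,11]^n$. Conditions (T1) and (T2) are clear, and the limit points $z_k$ lie in the interior of $\mathcal Z$. The vector $d(\hat x)$ is the shortest solution of $\nabla g^tv=-g$, so $\|d\|<M\|\Delta x_{SD}\|$. For $z\in\mathcal Z$, equation (2.1) gives

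$$0<-\tilde y_{SD}=\frac{n\kappa\xi^2}{\sum_i(1+z_i/t)^{-1}}+\xi(1-1/t)\le\kappa\xi^2+22\kappa\xi+\xi<50000<\rho .$$

Since $\kappa(\hat x)>5$, Theorem 2(a) applies. Fix $k$ so large that the $k$-th limit iterate satisfies (3.2). Then so do the $k$-th iterates of the perturbed runs with small $\varepsilon$, and these runs satisfy (G6) up to iteration $k$ by continuity. Theorem 2 holds for every radius and for all nearby problems, so these runs have the asserted properties. This is a contradiction. □
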